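# One Round per Feature: Privately Learning a Shared Linear Representation from Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning lets clients with different data learn a common representation, and experiments suggest that privacy noise does little harm to it. We determine the worst-case number of communication rounds that this requires in the linear model. The clients' regression vectors lie in a common $k$-dimensional subspace of $\mathbb R^d$ and, after normalization, have norm at most $d^{10k}$. Each client has sub-Gaussian covariates with its own unknown, possibly singular covariance, and the variance of the label noise is known. For every fixed $k\ge2$, the answer is exactly $k$. We give a $k$-round, locally differentially private algorithm that reaches small constant error with polynomially many clients, each holding $O(\log d)$ samples. With $k-1$ rounds, every locally private protocol with constant $\epsilon$ and $\delta=0$ needs $e^{\Omega(d)}$ clients. This holds even when the labels are noiseless, the covariates are Gaussian, and each client holds a small constant multiple of $d$ samples. The same threshold holds when a trusted aggregator adds constant Gaussian noise to the sum of clipped updates. The lower bound is unconditional and allows any model, message size and amount of local computation.

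## 1 INTRODUCTION

A common approach to personalized federated learning (FL) divides each model into a feature extractor and a prediction head. The FedReCo paper [1] asks the extractors to agree only on local data. For linear extractors $U_i\in\mathbb R^{d\times k}$ and heads $v_i\in\mathbb R^k$, its objective is

$$\min_{U_0,\{U_i,v_i\}}\ \frac1{Mn}\sum_{i=1}^M\Big(\|y_i-X_iU_iv_i\|^2+\frac\lambda2\|X_i(U_i-U_0)\|_F^2\Big),\tag{1}$$

where $(X_i,y_i)$ are the $n$ samples of client $i$. That paper proves convergence to a stationary point with no bound on heterogeneity. It also reports almost unchanged accuracy when clients add privacy noise to their messages.

Stationarity does not say whether clients benefit from each other. Local training needs order $d$ samples per client, whereas a client that knows the representation needs only order $k$. This leads to a first question.

*Q1: Can private clients obtain this saving when their covariance matrices are unrelated?*

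If all covariances equal the identity, one averaged moment matrix reveals the representation [2, 3], so a single round of communication is enough. The penalty in (1) points to what changes under heterogeneity. A client sees a representation only through its own data, and on those data some features may vanish or become redundant.

*Q2: How many rounds does this heterogeneity cost?*

For fixed $k$, the answer to Q1 is yes, and the answer to Q2 is one round per feature. Our results, in the model of Assumptions 1 and 2, are the following.

- We give a $k$-round algorithm, FedPeel, in which each client builds its own extractor from broadcast matrices and its own data (Sec. 4). For constant accuracy and privacy, and parameter norms up to $d^{10k}$, it needs $O(k^2\log d)$ samples per client and $d^{O(k^2)}$ clients.

- We prove that with $k-1$ rounds and the same norm bound, locally private protocols have nearly trivial risk unless $n=\Omega(d/k)$ or $M=e^{\Omega(d/k^2)}$. Here $\epsilon$ is constant, $\delta$ is sufficiently small, and $k\le cd^{1/5}$ (Sec. 5).

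- We prove both results also for trusted aggregation with Gaussian noise. In both privacy models the same clients may take part in every round.

## 2 RELATED WORKS

**Shared Representation in FL.** Efficient algorithms for the linear model are known under isotropic or well-conditioned designs [2, 4, 5]. Niu et al. [3] allow different covariances $\Sigma_i$, but assume that the vectors $\Sigma_i\theta_i$ share a subspace. Zhang et al. [6] handle non-isotropic designs when each client has at least $d$ samples. Aliakbarpour et al. [7] give distribution-free sample bounds for classification from pooled data.

**Private Personalization.** Jain et al. [8], Shen et al. [9] and Snedeker et al. [10] learn a linear representation under user-level privacy. Their efficient algorithms use noisy aggregation and are analyzed for isotropic covariates.

**Interaction in Local Privacy.** Kasiviswanathan et al. [11] separated one round from two using masked parities. Daniely and Feldman [12] and Dagan and Feldman [13] proved exponential lower bounds for non-interactive learning of linear classifiers. Joseph et al. [14] separated every pair of consecutive round numbers using pointer chasing, for protocols in which each user speaks once.

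The works [13, 14] are the closest to ours. The differences are: 1) we obtain the whole hierarchy inside one standard regression model, with the threshold equal to the number of features; 2) clients may speak repeatedly and hold order $d/k$ samples; and 3) our bound also covers trusted noisy aggregation.

Several of our tools are borrowed. Equalizing moments with a low-probability component appears in [13], and Hermite expansions of moment-matched Gaussian mixtures appear in [15]. Hiding a distribution in random directions is standard in statistical query lower bounds [16]. Our masking step is a real analogue of packed lattice encryption [17], although we use no hardness assumption. Treating minors as linear unknowns is a known approach to rank problems [18].

## 3 MOTIVATION AND PROBLEM STATEMENT

### 3.1 RANK OF THE REPRESENTATION ACROSS CLIENTS

At every client, the noiseless label is a linear combination of the $k$ shared features. The Gram determinant of the features and the label is therefore zero. This relation is polynomial in the data, so a server can learn it from noisy averages.

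The relation helps only clients on whose data the $k$ features are linearly independent. A client whose features have rank $k-1$ needs a smaller determinant, which does not vanish at the full-rank clients. Those clients must first leave the average, and they need one round to learn that they should. There are $k$ possible nonzero ranks. Our algorithm removes one rank per round, and our lower bound shows that in the worst case no round can be saved.

### 3.2 PRIVATE REPRESENTATION LEARNING PROBLEM

Client $i\in\{1,\dots,M\}$ holds $n$ independent samples of

$$y=\langle x,\theta_i\rangle+\text{noise},\qquad \mathbb E[xx^\top]=\Sigma_i .$$

Samples are independent across clients. Each client finally outputs a function $\hat f_i$, which need not be linear. The risk is

$$\mathcal R=\frac1M\sum_{i=1}^M\min\Big\{1,\ \mathbb E_x\big(\hat f_i(x)-\langle x,\theta_i\rangle\big)^2\Big\},\tag{2}$$

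where $x$ is a fresh covariate of client $i$.

In each *round*, all clients act simultaneously, using their data, their private coins and the public history. The history includes any public coins. After the last round, each client computes $\hat f_i$ from the same information. We consider two privacy models.

- **$(\epsilon,\delta)$-local privacy.** Every client publishes a message in each round. Whatever the other parties do, replacing one client's entire input changes the probability of any event about the history by at most a factor $e^\epsilon$ and an additive $\delta$. Messages may be discrete or have densities.

- **Gaussian aggregation with noise $\gamma$.** In each round every client computes a vector of norm at most 1, in any finite dimension. Only the sum of these vectors plus $\mathcal N(0,\gamma^2I)$ is published.

The second model includes clipped updates with local Gaussian noise, as used in [1], because each client can write into its own block of coordinates.

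## 4 FEDPEEL ALGORITHM

### 4.1 ALGORITHM DESCRIPTION

The wedge product $w_1\wedge\dots\wedge w_r\in\mathbb R^{\binom dr}$ lists the $r\times r$ minors of $[w_1,\dots,w_r]$. It satisfies

$$\langle x_1\wedge\dots\wedge x_r,\ w_1\wedge\dots\wedge w_r\rangle=\det(\langle x_a,w_b\rangle)_{a,b}.$$

A matrix acts on a wedge product by acting on each factor. Define the positive semidefinite matrix $G_i^r$ by

$$\omega^\top G_i^r\,\omega=\|\Sigma_i^{1/2}(\omega\wedge\theta_i)\|^2,\qquad \omega\in\mathbb R^{\binom dr}.\tag{3}$$

Let $\sigma^2$ be the variance of the label noise. For $r$-subsets $I,J$ of $\{1,\dots,d\}$, the $(I,J)$ entry of $G_i^r$ is the minor with rows $I\cup\{d+1\}$ and columns $J\cup\{d+1\}$ of

$$\mathbb E\big[(x,y)(x,y)^\top-\sigma^2e_{d+1}e_{d+1}^\top\big].$$

To estimate it, drop the expectation and take each of the $r+1$ rows from a different sample. The estimate is unbiased, because a determinant is linear in each row. Let $\widehat G_i^r$ be the matrix of these estimates, each clipped to $[-B,B]$.

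---

**Algorithm 1** FedPeel

**Input:** batch size $m$, threshold $\Gamma$, tolerance $\xi$, clipping level $B$.

**Initialize:** Each client sets aside a probe batch and a final batch of $m$ samples each, and $k+1$ fresh samples for each round. All clients start active.

1. **for** $r=k,k-1,\dots,1$ **do**
2. &emsp;**Client $i$:** contribute $\widehat G_i^r$ if active, and zero otherwise.
3. &emsp;**Server:** form the noisy average over all $M$ clients, symmetrize it, add $2\xi I$, and broadcast the result $H_r$.
4. &emsp;**Active client $i$:** if $H_r\succ0$, look for probe covariates $x_1,\dots,x_r$ such that $\zeta=x_1\wedge\dots\wedge x_r$ satisfies $\zeta^\top H_r^{-1}\zeta\ge\Gamma$.
5. &emsp;If they exist, set $\omega=H_r^{-1}\zeta$, become inactive, and store the extractor
$$h_i(x)_a=\frac{\langle x_1\wedge\dots\wedge x_{a-1}\wedge x\wedge x_{a+1}\wedge\dots\wedge x_r,\ \omega\rangle}{\langle\zeta,\omega\rangle},\qquad a=1,\dots,r.$$
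6. **end for**
7. Each inactive client fits a least-squares head on $h_i$ using its final batch. The others predict zero.

---

The parameter values are given in (6).

### 4.2 COMPUTATION, COMMUNICATION, AND PRIVACY

Put $P=d^k$. A message has at most $P^2$ entries, and a client performs $(dm)^{O(k)}$ arithmetic operations.

For local privacy, every client, active or not, adds Laplace noise of scale $2kBP^2/\epsilon$ to each entry. The $\ell_1$ sensitivity is at most $2BP^2$. Each round is therefore $(\epsilon/k,0)$-private, and the whole protocol is $(\epsilon,0)$-private.

For Gaussian aggregation, clients divide their matrices by $BP$, and the server undoes this scaling.

## 5 ROUND COMPLEXITY ANALYSIS

Throughout, $d\ge2$, and $c,C$ denote positive absolute constants.

**Assumption 1** (Shared representation). All $\theta_i$ lie in a common $k$-dimensional subspace $V$. Moreover, $\theta_i^\top\Sigma_i\theta_i\le1$ and $\|\theta_i\|\le L$, for a known $L\ge1$.

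**Assumption 2** (Local distributions). For each client, $\Sigma_i\preceq I$ and $\mathbb Ee^{\langle a,x\rangle}\le e^{a^\top\Sigma_ia/2}$ for all $a$. The label noise is $\mathcal N(0,\sigma^2)$, independent of $x$, with $\sigma\in[0,1]$ known.

The covariances may be singular and unrelated to each other. No diversity of the heads is required.

**Theorem 1** ($k$ rounds suffice). *Suppose Assumptions 1 and 2 hold. Let $\alpha\in(0,1/2]$, put*

$$\ell=k^2\ln(d/\alpha)+k\ln L,$$

*and suppose $n\ge C(k/\alpha+\ell)$. Then FedPeel has $\mathbb E\mathcal R\le8\alpha$ in each of the following cases:*

*(a) under $(\epsilon,0)$-local privacy with $\epsilon\le1$, if $M\ge e^{C\ell}/\epsilon^2$;*

*(b) under Gaussian aggregation with noise $\gamma$, if $M\ge e^{C\ell}(1+\gamma)$.*

**Theorem 2** ($k-1$ rounds do not). *Let $2\le k\le d$, $n\ge1$ and $L=d^{10k}$. For every protocol with at most $k-1$ rounds, there is an instance satisfying Assumptions 1 and 2, with Gaussian covariates and $\sigma=0$, on which the following holds.*

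*(a) If the protocol is $(\epsilon,\delta)$-locally private, then*

$$\mathbb E\mathcal R\ \ge\ 1-\frac{Ckn}d-(2Me^\epsilon)^k\big(e^{-cd/k}+\delta\big).\tag{4}$$

*(b) If it uses Gaussian aggregation with $\gamma^2\ge Ck^5/d$, then*

$$\mathbb E\mathcal R\ \ge\ 1-\frac{Ckn}d-(4M)^ke^{-cd/k}.\tag{5}$$

*Both bounds hold even if every client is told its own $\Sigma_i$.*

Substituting constant accuracy and privacy gives the threshold.

**Corollary 1.** *Let $2\le k\le cd^{1/5}$, $L=d^{10k}$ and $Ck^2\ln d\le n\le cd/k$. Consider either $(1,0)$-local privacy or Gaussian aggregation with $\gamma=1$. Over the instances satisfying Assumptions 1 and 2:*

- *with $k$ rounds, $d^{O(k^2)}$ clients suffice for worst-case expected risk at most $0.1$;*
- *with $k-1$ rounds, $e^{\Omega(d/k^2)}$ clients are necessary for worst-case expected risk at most $0.9$.*

Appendices A and B contain the proofs.

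For comparison, noiseless local training with isotropic Gaussian covariates and a unit signal has risk $1-n/d$ when $n\le d$. Theorem 2 says that with too few rounds, collaboration improves the worst-case gain $n/d$ by at most a factor $O(k)$, up to the last term in (4) or (5).

The obstruction is not a shortage of precision. For fixed $k$, the norm bound $L$ is polynomial in $d$, while exponentially many clients make noisy averages exponentially accurate. The obstruction does depend on the trust model. A curator who receives the raw samples can simulate FedPeel and publish $H_k,\dots,H_1$ after one upload.

## 6 CONCLUSIONS

For a shared linear representation of fixed dimension $k$, private collaboration is possible with unrelated client covariances. With polynomially many clients, it takes exactly $k$ rounds in the worst case. Each client needs only an extractor that is correct on its own data, in line with the data-centric view of [1].

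Our hard instances are ill-conditioned, and Theorem 2 makes no claim for $L=O(1)$. We also do not determine the best exponent in the number of clients when at least $k$ rounds are available.

## A PROOF OF THE UPPER BOUND

Both appendices use the following result.

**Fact** ([19, Theorem 4.6.1]). Suppose a matrix has $m$ independent, centered, isotropic rows in $\mathbb R^r$, with sub-Gaussian norm $O(1)$. Then its smallest singular value is at least $\sqrt m-C(\sqrt r+t)$ with probability at least $1-2e^{-t^2}$.

### A.1 PROOF OUTLINE OF THEOREM 1

For sufficiently large absolute constants $C_0,C_1$, set

$$\begin{gathered}m=\lceil C_1(k/\alpha+\ell)\rceil,\quad \Lambda=md/\alpha,\quad \Gamma=kP\Lambda^k/\alpha,\quad Q=2^{k+3}\Gamma L^2,\\ \xi=\alpha/(L^2Q^k),\quad v=((k+1)!)^2C_0^{k+1},\quad B=2vP/\xi .\end{gathered}\tag{6}$$

We have $\ln m\le\ln C_1+O(\ln(d/\alpha))+k^{-1}\ln L$. Hence $\ln(1/\xi)$ and $\ln B$ are $O(\ell\ln C_1)$. For large $C_1$ it follows that $m\ge C(k+\ln(1/(\alpha\xi)))$.

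Let $\mathcal A_r$ be the set of clients active at the start of stage $r$, and put $\bar G^r=\frac1M\sum_{i\in\mathcal A_r}G_i^r$.

Let $\widehat\Sigma_i$ be the empirical second moment of the probe batch. Call client $i$ *regular* if $\widehat\Sigma_i\succeq\frac12\Sigma_i$ as quadratic forms on $V$. Call it *light* if every probe covariate satisfies $x^\top\Sigma_i^+x\le\Lambda$. By Markov's inequality, each client is light with probability at least $1-\alpha$.

**Lemma 1.** *With probability at least $1-2\alpha$, at most $\xi M$ clients are irregular, and for every $r$,*

$$\bar G^r+\xi I\preceq H_r\preceq\bar G^r+3\xi I.\tag{7}$$

Let $a_i\le1$ be the least mean squared error with which a linear head on $h_i$ predicts $\langle x,\theta_i\rangle$. For a client that stays active, put $a_i=\theta_i^\top\Sigma_i\theta_i$.

**Lemma 2.** *On the event of Lemma 1, the sum of $a_i$ over the light clients that become inactive is at most $\alpha M$.*

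**Lemma 3.** *On the same event, every regular client that stays active has $a_i\le\alpha$.*

The three lemmas give $\mathbb E\frac1M\sum_ia_i\le5\alpha+\xi\le6\alpha$.

It remains to fit the heads. The final batch is independent of $h_i$. Let $f$ be the whitened features, of dimension at most $k$, and let $e$ be the residual of the best linear prediction of $y$ from $f$. Then $\mathbb E[fe]=0$, and sub-Gaussianity gives $\mathbb E\|fe\|^2\le Ck$.

By the Fact, the empirical second moment of $f$ is at least $I/2$ with probability $1-\alpha$. On that event, the least-squares error is at most

$$a_i+4\Big\|\frac1m\sum_jf_je_j\Big\|^2.$$

The expected truncated error is therefore at most $a_i+4Ck/m+\alpha\le a_i+2\alpha$. Averaging over clients proves Theorem 1. ∎

### A.2 PROOF OF LEMMA 1

By the Fact, each client is irregular with probability at most $\alpha\xi$. By Markov's inequality, the first claim fails with probability at most $\alpha$.

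Condition on everything before stage $r$. Each unclipped determinant is a sum of $(r+1)!$ products of independent factors with bounded second moments. Its second moment is thus at most $v$. Clipping changes its mean by at most $v/B$. The bias of the average is therefore at most $Pv/B=\xi/2$ in Frobenius norm.

Each entry of the noisy average has variance at most

$$\frac{v+8k^2B^2P^4/\epsilon^2}{M}\quad\text{in case (a)},\qquad \frac vM+\frac{\gamma^2B^2P^2}{M^2}\quad\text{in case (b)}.$$

For the stated $M$, this is at most $\alpha\xi^2/(4kP^2)$. By Markov's inequality, the random part exceeds $\xi/2$ in Frobenius norm with probability at most $\alpha/k$. Symmetrization does not increase the error. A union bound over the stages gives (7). ∎

### A.3 PROOF OF LEMMA 2

Suppose a light client $i$ becomes inactive at stage $r$. For every $x$,

$$\langle\zeta\wedge x,\ \omega\wedge\theta_i\rangle=\langle\zeta,\omega\rangle\Big(\langle x,\theta_i\rangle-\sum_{a=1}^rh_i(x)_a\langle x_a,\theta_i\rangle\Big).\tag{8}$$

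To see this, clear the denominator in $h_i$, so that both sides are linear in $\omega$. When $\omega$ is a wedge product of vectors, (8) is the expansion of a determinant along its last column.

Write $x_a=\Sigma_i^{1/2}z_a$ and $x=\Sigma_i^{1/2}z$, where $\|z_a\|^2\le\Lambda$ and $\mathbb Ezz^\top\preceq I$. By (3), the left side of (8) is a linear function of $z$ with squared norm at most $\Lambda^r\omega^\top G_i^r\omega$. Also,

$$\omega^\top G_i^r\omega\le\operatorname{tr}(H_r^{-1}G_i^r)\ \omega^\top H_r\omega,\qquad \omega^\top H_r\omega=\langle\zeta,\omega\rangle\ge\Gamma.$$

Using the head $(\langle x_a,\theta_i\rangle)_a$ in (8), we obtain

$$a_i\le\Lambda^k\operatorname{tr}(H_r^{-1}G_i^r)/\Gamma.$$

By (7), these traces sum over $\mathcal A_r$ to $M\operatorname{tr}(H_r^{-1}\bar G^r)\le MP$. Summing over the $k$ stages gives $kMP\Lambda^k/\Gamma=\alpha M$. ∎

### A.4 PROOF OF LEMMA 3

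Let $\mathrm{vol}_i(r)$ be the maximum of $\det(W^\top\Sigma_iW)$ over matrices $W$ with $r$ orthonormal columns in $V$. Put $\mathrm{vol}_i(k+1)=0$. Define

$$t_{k+1}=0,\qquad t_r=2^k\Gamma(L^2t_{r+1}+4\xi).$$

We show by downward induction that every regular client still active after stage $r$ has $\mathrm{vol}_i(r)\le t_r$.

Fix such a matrix $W$, and let $\omega$ be the wedge product of its columns. The vector $\omega\wedge\theta_j$ is either zero or a multiple, of size at most $L$, of the wedge product of $r+1$ orthonormal vectors in $V$. Hence $\omega^\top G_j^r\omega\le L^2t_{r+1}$ for every regular $j\in\mathcal A_r$. For every client $j$, Hadamard's inequality gives $\omega^\top G_j^r\omega\le1$. Lemma 1 now yields

$$\omega^\top H_r\omega\le L^2t_{r+1}+4\xi.$$

If client $i$ stays active, all its probe wedges satisfy $\zeta^\top H_r^{-1}\zeta<\Gamma$. By Cauchy–Schwarz, $\langle\zeta,\omega\rangle^2\le\Gamma\,\omega^\top H_r\omega$. If the client is also regular, the Cauchy–Binet formula gives

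$$2^{-r}\det(W^\top\Sigma_iW)\le\det(W^\top\widehat\Sigma_iW)=m^{-r}\sum_\zeta\langle\zeta,\omega\rangle^2\le\Gamma(L^2t_{r+1}+4\xi).$$

The sum is over the $\binom mr$ subsets of the probe batch. This completes the induction.

The recursion gives $t_r\le Q^{k+1-r}\xi$. A regular client that is active at the end therefore has $a_i\le L^2\mathrm{vol}_i(1)\le L^2Q^k\xi=\alpha$. ∎

## B PROOF OF THE LOWER BOUND

### B.1 PROOF OUTLINE OF THEOREM 2

We start from a one-feature problem and wrap it in $k-1$ *locks*. Each lock adds one feature and costs the protocol one round.

For a small absolute constant $c_0$, put

$$D=\lfloor d/k\rfloor-1,\quad N=\lfloor c_0D\rfloor,\quad p=d^{-4},\quad z_0=\frac p{(2d)^3},\quad \eta=\frac{z_0}{3d}.$$

We may assume that $d/k$ is large and $n\le N/2$, since otherwise (4) and (5) are trivial. We may also assume that the protocol has exactly $k-1$ rounds. Write $\mathrm{TV}$ for total variation distance and $\mathbf 1_z$ for the point mass at $z$.

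**Lemma 4.** *For every $|z|\le z_0$ there is a law $\kappa_z$ on $\{t:1/(2d)\le|t|\le1\}$ such that $\pi_z=(1-p)\mathbf 1_z+p\kappa_z$ satisfies*

$$\mathrm{TV}\big(\pi_z*\mathcal N(0,\tfrac14),\ \pi_0*\mathcal N(0,\tfrac14)\big)\le4^{-d}.$$

**The lock.** The input is a unit vector $b\in\mathbb R^N$ and a matrix $Z\in\mathbb R^{N\times s}$, where $s<d$ and all entries have size at most $3d$. The *key* $S\in\mathbb R^{D\times(s+1)}$ has independent standard Gaussian entries, conditioned on $\|S\|_F\le2d$. That event has probability at least $3/4$. The lock works in three steps.

1. Draw $\widetilde Z_{ab}\sim\pi_{\eta Z_{ab}}$ independently for all entries. Each draw tosses a coin of bias $p$ to decide whether to use the $\kappa$ component. If it does, call the entry *spoiled*.
2. Draw a scalar $u$ in the same way, from $\pi_0$ if no entry is spoiled, and from $\pi_{z_0}$ otherwise.
3. Draw $A\in\{\pm D^{-1/2}\}^{N\times D}$ uniformly. Output $b$ and
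$$Z'=\big[\,[\widetilde Z,\ ub]+AS,\ \ A\,\big].$$

The output has $s+1+D$ columns, and its entries again have size at most $3d$.

**Lemma 5.** *Take two input laws that do not depend on $S$ and have the same marginal for $b$. Fix a measurable function $F$ of the output, with values in $[0,1]$. Let $\Phi(S)$ be the difference between its expectations under the two laws. Then*

$$\mathbb E_S|\Phi(S)|\le\beta:=e^{-c_1d/k}$$

*for an absolute constant $c_1>0$.*

**The instance.** The global keys are a uniform unit vector $w\in\mathbb R^N$ and independent lock keys $S_1,\dots,S_{k-1}$.

Given the keys, each client independently receives a *record* $(Z,b)$. To generate it, draw a uniform orthogonal matrix $O\in\mathbb R^{N\times N}$ and start from $(O,Ow)$. Apply the locks with keys $S_{k-1},\dots,S_1$ in this order, so that lock 1 is outermost. The width is then $N+(k-1)(D+1)\le d$, and we pad it to $d$ with zero columns.

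The client's samples are

$$x=Z^\top g/(3d^2),\qquad y=\langle g,b\rangle,\qquad g\sim\mathcal N(0,I_N).\tag{9}$$

Its *input* $I$ consists of its $n$ samples and the matrix $Z$, which determines its covariance.

**Lemma 6.** *For all keys and records, (9) satisfies Assumptions 1 and 2 with $L=d^{10k}$ and $\sigma=0$.*

It therefore suffices to bound the risk averaged over keys and records.

Let $\mathcal P_k$ be the true law of a record given the keys. For $1\le j<k$, let $\mathcal P_j$ be the law obtained when the matrix entering lock $j$ is replaced by zero. Since $Ow$ is uniform for every $w$, the law $\mathcal P_j$ depends only on $S_1,\dots,S_j$.

We treat the two privacy models together. In case (b), define

$$\epsilon=k^2/\gamma^2+\sqrt{8c_1dk}/\gamma,\qquad\delta=\beta.\tag{10}$$

In this case a protocol has *budget $j$* if its aggregation noise has variance $j\gamma^2/k$. In case (a), an $(\epsilon,\delta)$-locally private protocol has every budget. Thus the given protocol has budget $k$.

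**Lemma 7.** *Take a protocol with budget $j\ge1$ and at most $k$ rounds, and fix a client $i$. The protocol can be run so that this client acts only through messages $q_1,q_2,\dots$ included in the history. There is a dummy sender, holding no data, with two properties.*

*(i) With the dummy in place of client $i$, the other clients run a protocol with budget $j-1$, whose public coins include the dummy's coins.*

*(ii) Let $\tau$ be the full history, or the history through round $\rho-1$ together with $q_\rho$. There is a function $\psi(I,\tau)\in[0,e^\epsilon]$ that does not depend on the other clients' inputs. When client $i$ has input $I$, the law of $\tau$ equals $\psi(I,\cdot)$ times its law with the dummy, plus a nonnegative measure of mass at most $\delta$.*

Define $\Delta_0=0$ and $\Delta_\rho=M\big(e^\epsilon(\Delta_{\rho-1}+\beta)+\delta\big)$. Then

$$\Delta_k\le k(Me^\epsilon)^k(\beta+\delta)\le(2Me^\epsilon)^k(\beta+\delta).\tag{11}$$

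**Lemma 8.** *Let $1\le\rho<k$, and take a protocol with budget $\rho$ and at most $M$ clients. Assign each client one of the laws $\mathcal P_\rho,\dots,\mathcal P_k$. The joint law of the keys and the history through round $\rho$ is within $\Delta_\rho$, in total variation, of its law when every client is assigned $\mathcal P_\rho$.*

**Lemma 9.** *Suppose client $i$ has law $\mathcal P_k$ and all other clients have law $\mathcal P_{k-1}$. Then its expected truncated error is at least $1-(n+2)/N-1/d$.*

We can now finish the proof. Fix client $i$ and isolate it by Lemma 7. Let $\varphi\in[0,1]$ be one minus its truncated error, averaged over its private coins given its record, its input and the history. The conditional law of those coins does not depend on the other clients' inputs. By Lemma 7(ii),

$$\mathbb E\varphi\le\mathbb E_{\rm dummy}\big[\mathbb E_i(\psi\varphi)\big]+\delta,$$

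where $\mathbb E_i$ averages over the record and input of client $i$ given the keys.

The inner expectation is a function of the keys and the history, with values in $[0,e^\epsilon]$. By Lemma 8 with $\rho=k-1$, changing all other clients to $\mathcal P_{k-1}$ changes its mean by at most $e^\epsilon\Delta_{k-1}$. By Lemma 7(ii) again, the new mean is at most the expectation of $\varphi$ in the experiment of Lemma 9. Therefore

$$\mathbb E\varphi\le\frac{n+2}N+\frac1d+e^\epsilon\Delta_{k-1}+\delta\le\frac{Ckn}d+\Delta_k .$$

Averaging over $i$ and using (11) proves (4).

In case (b), the condition $\gamma^2\ge Ck^5/d$ and (10) give $k\epsilon\le c_1d/(2k)$. Then (11) is at most $(4M)^ke^{-c_1d/(2k)}$, which proves (5). ∎

### B.2 PROOF OF LEMMA 4

Put $J=2d$ and $t_a=\cos\frac{(2a-1)\pi}{2J}$ for $1\le a\le J$. Since $J$ is even, $|t_a|\ge\sin\frac\pi{2J}\ge1/J$. The Lagrange polynomials at these nodes are

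$$l_a(z)=\frac1J\Big(1+2\sum_{j=1}^{J-1}T_j(t_a)T_j(z)\Big),$$

where $T_j$ are the Chebyshev polynomials. On $[-1,1]$ we have $|T_j'|\le j^2$, and hence $|l_a'|\le J^2$. Define

$$\kappa_z(t_a)=\frac1J-\frac{1-p}p\big(l_a(z)-l_a(0)\big).$$

These weights sum to one. They are nonnegative because $|z|\le p/J^3$. For every polynomial $f$ of degree less than $J$, interpolation gives

$$\int f\,d\pi_z=(1-p)f(0)+\frac pJ\sum_af(t_a).$$

So the first $J-1$ moments of $\pi_z$ do not depend on $z$.

Multiply all variables by 2. A law with moments $\mu_j$, convolved with $\mathcal N(0,1)$, has density $\sum_j\mu_j\mathrm{He}_j/j!$ relative to the standard Gaussian. The Hermite polynomials are orthogonal with squared norms $j!$, and here $|\mu_j|\le2^j$. By Cauchy–Schwarz, the total variation distance is at most

$$\Big(\sum_{j\ge J}4^j/j!\Big)^{1/2}\le2^{-J}$$

for $J\ge100$. ∎

### B.3 PROOF OF LEMMA 5

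Let $\mu,\mu'$ be the two laws of $(T,b)$, where $T=[\widetilde Z,ub]$. Let $E$ be a matrix of independent $\mathcal N(0,\frac14)$ entries, of the same size as $T$.

We first compare the laws of $(T+E,b)$. Fix $Z$ and $b$, and condition on step 1. Since $b$ is a unit vector, Lemma 4 and rotation invariance show that drawing $u$ from $\pi_0$ in all cases changes the law by at most $4^{-d}$.

After this change, the last column is independent of $\widetilde Z$. Now replace the law of each entry of $\widetilde Z$ by $\pi_0$, at a cost of $4^{-d}$ per entry. The result does not depend on $Z$. Hence the two laws of $(T+E,b)$ are within

$$\beta_0=2(d^2+1)4^{-d}.$$

We next show that the unknown key supplies the noise $E$. Define

$$f(A,Y)=\int F([T+Y,A],b)\ d(\mu-\mu')(T,b).$$

Then $|f|\le1$ and $\Phi(S)=\mathbb E_Af(A,AS)$. Moreover, $|\mathbb E_Ef(A,Y+E)|\le\beta_0$ for all $A,Y$.

For the moment, let $S$ be an unconditioned Gaussian matrix. With $A'$ an independent copy of $A$,

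$$\mathbb E_S\Phi(S)^2=\mathbb E_{A,A'}\mathbb E_S\big[f(A,AS)f(A',A'S)\big].$$

Stack $A$ and $A'$ into a $2N\times D$ matrix. If $c_0$ is small, the Fact shows that all $2N$ singular values are at least $1/2$, except with probability $2e^{-cD}$.

In that case the columns of the stacked matrix $(AS,A'S)$ are independent Gaussians with covariance at least $I/4$. The pair therefore has the law of $(Y+E,Y')$, with $E$ independent of $(Y,Y')$. Averaging over $E$ first bounds the inner expectation by $\beta_0$.

Thus $\mathbb E_S\Phi^2\le\beta_0+2e^{-cD}$. Conditioning on $\|S\|_F\le2d$ multiplies this bound by at most $4/3$. Taking square roots proves the lemma. ∎

### B.4 PROOF OF LEMMA 6

We show by induction that after $j$ locks there are $j+1$ lines through the origin, depending only on the keys, with the following property. Every record satisfies $Z\theta=b$ for some $\theta$ on one of these lines, with $\|\theta\|\le(3d/\eta)^j$. For $j=0$, take $\theta=w$.

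For the next lock, let $K=\begin{pmatrix}I\\-S\end{pmatrix}$. Then

$$\|K\|\le3d,\qquad Z'K=[\widetilde Z,\ ub].$$

If $u\ne0$, then $|u|\ge z_0\ge\eta$, and $\theta'=Ke_{s+1}/u$ works. All these vectors lie on one new line.

If $u=0$, then no entry was spoiled, because $\pi_{z_0}$ has no mass at zero. Hence $\widetilde Z=\eta Z$, and $\theta'=K(\theta,0)/\eta$ works. It lies on the image of an old line.

After $k-1$ locks, the lines lie in a $k$-dimensional subspace. The regression vector in (9) is $\theta_i=3d^2\theta$, and its norm is at most $3d^2(72d^9)^{k-1}\le d^{10k}$. Also $\theta_i^\top\Sigma_i\theta_i=\|b\|^2=1$. Finally, $\|Z\|_F\le3d^2$ gives $\Sigma_i\preceq I$. ∎

### B.5 PROOF OF LEMMA 7

In case (a), the $q_t$ are the client's own messages. The dummy runs the client's algorithm on a fixed input. Property (i) is immediate. By privacy, every event $\mathcal E$ about the history satisfies

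$$\Pr\nolimits_I(\mathcal E)\le e^\epsilon\Pr\nolimits_{\rm dummy}(\mathcal E)+\delta.\tag{12}$$

In case (b), split off from each round's noise an independent part of variance $\gamma^2/k$. Let $q_t$ be the client's vector plus this part. Publish $q_t$ and the remaining noisy sum separately. Their sum is the original output. The dummy sends pure noise, so (i) holds.

To check (12) in this case, fix the client's coins and put $s^2=k^2/\gamma^2$. Under input $I$, the log-likelihood ratio against the dummy is a drift of at most $s^2/2$ plus a martingale. The martingale has conditionally Gaussian increments, whose variances sum to at most $s^2$. Since $\epsilon\ge s^2$, the log-likelihood ratio exceeds $\epsilon$ with probability at most

$$e^{-\epsilon^2/(8s^2)}\le\beta=\delta.$$

This gives (12), which is preserved by averaging over the coins.

In both cases, the density of $\tau$ is the product of a factor from the sender and a factor from everyone else. The second factor is the same for client $i$ and for the dummy. Let $\psi$ be the ratio of the sender's two factors, truncated at $e^\epsilon$. It does not depend on the other inputs. The mass left over is $\sup_{\mathcal E}\big(\Pr_I(\mathcal E)-e^\epsilon\Pr_{\rm dummy}(\mathcal E)\big)$, which is at most $\delta$ by (12). ∎

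### B.6 PROOF OF LEMMA 8

We use induction on $\rho$ and change the clients to $\mathcal P_\rho$ one at a time. Consider changing client $i$ from $\mathcal P_j$ to $\mathcal P_\rho$, and isolate it by Lemma 7.

Let $\tau$ be the history through round $\rho-1$ together with $q_\rho$. Given the keys and $\tau$, the rest of round $\rho$ has the same law in both experiments. It therefore suffices to compare the joint laws of the keys and $\tau$.

Write $\psi_j=\mathbb E\,\psi(I,\tau)$, where $I$ is generated from $\mathcal P_j$ given the keys. By Lemma 7(ii), the distance is at most

$$\mathbb E_{\rm dummy}|\psi_j-\psi_\rho|+\delta.\tag{13}$$

In the dummy experiment, $q_\rho$ is computed from the dummy's coins and the earlier history. Suppose first that $\rho>1$. By Lemma 7(i) and the induction hypothesis, we may change all other clients to $\mathcal P_{\rho-1}$, at a cost of $e^\epsilon\Delta_{\rho-1}$ in (13). After this change, $S_\rho$ is independent of $\tau$ and the other keys taken together. If $\rho=1$, this independence holds with no change.

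Now fix $\tau$ and all keys except $S_\rho$. The laws $\mathcal P_j$ and $\mathcal P_\rho$ differ only in the input to lock $\rho$, and $b$ is uniform in both. Given an output of that lock, apply the outer locks, generate $I$, and take the expectation of $e^{-\epsilon}\psi(I,\tau)$. This defines a function $F$ with values in $[0,1]$ that does not depend on $S_\rho$. We set it to zero on matrices that the lock cannot output.

Lemma 5 gives $\mathbb E_{S_\rho}|\psi_j-\psi_\rho|\le e^\epsilon\beta$. Each client therefore costs at most $e^\epsilon(\Delta_{\rho-1}+\beta)+\delta$, and the total is at most $\Delta_\rho$. ∎

### B.7 PROOF OF LEMMA 9

Call the record of client $i$ *clean* if none of its coins of bias $p$ selects a $\kappa$ component. There are at most $kd^2$ such coins, so the record is clean with probability at least $1-1/d$. This event is independent of the keys, of $O$ and of the matrices $A$.

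On a clean record, every scalar $u$ is zero. Then $Z$ is a function of $O$, the matrices $A$ and the lock keys. The other clients' records do not depend on $w$.

Condition on a clean record, on these variables, on the other clients' inputs, on the protocol's coins, and on the vectors $g_1,\dots,g_n$ that generate client $i$'s samples. The vector $b=Ow$ remains uniform on the unit sphere. The predictor depends on $b$ only through $\Pi b$, where $\Pi$ projects onto the span of $g_1,\dots,g_n$.

If the predictor is not square integrable, its truncated error is 1. Otherwise put $a=\mathbb E_g[\hat f_i(x)g]$, and let $\hat a$ be the unit vector along $a$, or zero if $a=0$. Bessel's inequality gives

$$\mathbb E_g\big(\hat f_i(x)-\langle g,b\rangle\big)^2\ge\|a-b\|^2\ge1-\langle\hat a,b\rangle^2.$$

The right side is at most 1, so it also bounds the truncated error from below.

Given $\Pi b$, the remaining part of $b$ is rotation invariant in a space of dimension $N-n$. Since $n\le N/2$,

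$$\mathbb E\langle\hat a,b\rangle^2\le\mathbb E\|\Pi b\|^2+\frac1{N-n}\le\frac{n+2}N.$$

Subtracting the probability that the record is not clean proves the lemma. ∎
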